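# Data variability in neural network Bayesian inference from a residual identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitely wide neural networks predict through a kernel matrix, which is random because the data are. Lindner, Dahmen, Krämer and Helias used a dynamical field theory to compute the data-averaged prediction to first order in the covariance $C$ of this matrix. Here we prove their formula, including its error $\mathcal O(C^2)$, by applying one identity of linear algebra twice. The proof needs no generating functional, no diagrams and no series for the inverse kernel. For class-structured data, a single count replaces the 24 cases of the original calculation and covers any number of classes. In the symmetric case it gives a form from which the limit of many training samples can be read off. The argument also applies to the non-Gaussian kernels of their synthetic task, on which we show that the limits of many samples and of small variability need not commute.

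## I. Introduction

The prediction of a learning machine depends on which examples it happened to see. A theory of generalization has to average over this choice. The average is difficult because the prediction depends non-linearly on the data.

Wide neural networks give the problem a concrete form. At infinite width a Bayesian network is a Gaussian process [2–4], and its prediction involves the inverse of a kernel matrix. Averages over data have been treated with replicas [5]. Lindner, Dahmen, Krämer and Helias [1] instead modelled the kernel entries as jointly Gaussian. They represented the inverse by a relaxation process, averaged its path integral, and evaluated the diagrams with one vertex. Their main result expresses the averaged prediction through the mean and covariance of the kernel.

Expanding a random inverse about its mean is itself a classical technique [6]. Closest to the present problem, Kim [7] expands the risk of random feature regression with a finite resolvent series and bounds the remainder for positive semidefinite kernels. The two contractions found in [1] also occur in that formula for the test error. Numerical analysis offers another tool, which expresses the error of a bilinear form through the residuals of two approximate solutions [8, 9]. Its quadratic case has recently been used for Gaussian processes with noisy inputs [10].

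In this work we use that tool to prove the result of [1]. Section II fixes the setting. Section III A contains the proof and the evaluation for block-structured kernels. Section III B applies the result to linear and deep networks. Section IV compares the arguments and discusses the range of validity.

## II. Setup

We first recall the predictor, then say what is to be proved, and finally describe the data set used in the application.

### A. Wide networks and their Bayesian predictor

Consider $D$ training inputs $x_\alpha$ with a deterministic label vector $y\in\mathbb R^D$, and a test input $x_*$. The outputs of an infinitely wide network have a centered Gaussian prior with covariance $K^y$. Let $A$ be the symmetric $D\times D$ training block of $K^y$, and let $k_\alpha=K^y_{*\alpha}$. The posterior mean at the test point is [4]

$$
y_*=k^\top A^{-1}y. \tag{1}
$$

For a network without biases and inputs $x\in\mathbb R^N$ with $|x|^2=N$, the kernel has the form

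$$
K^y_{\alpha\beta}=\Phi(x_\alpha\cdot x_\beta/N)+\sigma_{\rm reg}^2\delta_{\alpha\beta},\qquad \sigma_{\rm reg}^2>0. \tag{2}
$$

The first term is a covariance matrix, so $A\succeq\sigma_{\rm reg}^2 I$. A linear network has $\Phi(t)=\sigma_v^2t$. Each further erf layer with weight variance $\sigma^2$ acts as [3]

$$
\Phi(t)\ \longmapsto\ \frac{2\sigma^2}{\pi}\arcsin\frac{2\Phi(t)}{1+2\Phi(1)} .
$$

In all these cases $\Phi$ is odd, increasing and smooth on $[-1,1]$. The proof of the main result does not use the form (2).

### B. Our contribution

Let $\langle\cdot\rangle$ denote the average over the data. The main result of [1] is the expansion of $\langle y_*\rangle$ for an arbitrary Gaussian kernel ensemble, Eq. (10) below. From it those authors obtain the learning curve of a symmetric binary task, Eq. (13), its limit for many samples, Eq. (15), and a formula for asymmetric tasks, Eq. (A2). We prove all four without using any result of [1].

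These formulas are due to [1], and the residual identity is known [8, 9]. Our contribution is the short proof, with an error bound that also holds for non-Gaussian kernels.

### C. A synthetic data set

Set $\tau_\alpha=1$ for samples of class 1 and $\tau_\alpha=-1$ for samples of class 2. The labels are $y_\alpha=\ell\tau_\alpha$, and we take the test point in class 1, so its target is $\ell$. The synthetic patterns of [1] can be written as

$$
x_{\alpha i}=\tau_\alpha e_i z_{\alpha i},\qquad i=1,\dots,N. \tag{3}
$$

Here $e_i=1$ on the first half of the pixels and $e_i=-1$ on the second half. The $z_{\alpha i}$ are independent signs, equal to $1$ with probability $p$. We put $u=(2p-1)^2$ and assume $0<u<1$.

## III. Results

We write the predictor for a single draw of the data as a sum of five terms, one for each order in the fluctuation. Averaging this sum gives the main result. What remains is to count index patterns.

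### A. Residual description of Bayesian inference

#### 1. Stochastic kernels

Split the kernel into its mean and a centered fluctuation,

$$
A=m+\eta,\qquad k=m_*+\eta_*,
$$

where $m$ is positive definite, and put $G=m^{-1}$. Let $C_{(\alpha\beta)(\gamma\delta)}$ be the covariance of $K^y_{\alpha\beta}$ and $K^y_{\gamma\delta}$. An index of $C$ may be $*$, but sums run over training samples only. We measure the fluctuation by

$$
\epsilon^2=\sum_{\alpha,\beta}\eta_{\alpha\beta}^2+\sum_\alpha\eta_{*\alpha}^2,\qquad \operatorname{tr}C:=\langle\epsilon^2\rangle,
$$

and assume $\langle\epsilon^4\rangle<\infty$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

For Gaussian kernels the average of (1) needs a definition, which the formal expansion in [1] leaves implicit. Take $D=2$, $y=(1,1)^\top$ and $A_{11}=A_{22}=a$. Then (1) equals $(k_1+k_2)/(a+A_{12})$. This is not integrable under any non-degenerate Gaussian law of $(k_1,k_2,A_{12})$, however small $C$ is. Nearly singular draws must therefore be regularized.

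We treat all the usual choices at once. We only require, for some constants $B$ and $0<\rho\le 1/(2\|G\|)$, that

$$
y_*=k^\top A^{-1}y\ \text{ if }\epsilon\le\rho,\qquad |y_*|\le B(1+\epsilon^4)\ \text{ always}. \tag{4}
$$

For $\epsilon\le\rho$ we have $A\succeq m/2$, and hence $\|A^{-1}\|\le2\|G\|$.

A kernel of the form (2) satisfies (4) without any modification, because $|y_*|\le(|m_*|+\epsilon)|y|/\sigma_{\rm reg}^2$. For Gaussian kernels, fix any positive threshold below the smallest eigenvalue of $m$. One may raise the eigenvalues of $A$ to this threshold, or set $y_*=0$ when one of them falls below it. Both choices satisfy (4) by the same bound, with the threshold in place of $\sigma_{\rm reg}^2$.

#### 2. The residual identity

For arbitrary trial vectors $g$ and $\hat y$, define the residuals $r=k-Ag$ and $s=y-A\hat y$. Substituting first $k=Ag+r$ and then $y=A\hat y+s$ gives

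$$
k^\top A^{-1}y=g^\top y+r^\top A^{-1}y=g^\top y+r^\top\hat y+r^\top A^{-1}s. \tag{5}
$$

We choose the trial vectors that are exact for the mean kernel. Both residuals are then linear in the fluctuation:

$$
g=Gm_*,\qquad \hat y=Gy,\qquad r=\eta_*-\eta g,\qquad s=-\eta\hat y. \tag{6}
$$

The last term of (5) has the same form as the left side. We apply (5) to it with trial vectors $Gr$ and $Gs$, whose residuals are $-\eta Gr$ and $-\eta Gs$. For $\epsilon\le\rho$ this yields

$$
y_*=g^\top y+r^\top\hat y+r^\top Gs-r^\top G\eta Gs+R, \tag{7}
$$

with $R=(\eta Gr)^\top A^{-1}(\eta Gs)$. The first four terms are homogeneous polynomials in the fluctuation, of degrees $0,1,2,3$. For $\epsilon>\rho$ we let (7) define $R$. In both cases

$$
|R|\le c\,\epsilon^4. \tag{8}
$$

Indeed, for $\epsilon\le\rho$ we have $|R|\le2\|G\|^3(1+|g|)\,|\hat y|\,\epsilon^4$. For $\epsilon>\rho$, every other term of (7), including $y_*$, is bounded by multiples of the powers $\epsilon^j\le\rho^{j-4}\epsilon^4$ with $0\le j\le4$. The constant $c$ depends only on upper bounds for $\|G\|$, $|m_*|$, $|y|$, $1/\rho$ and $B$.

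#### 3. Averaging over the data

The linear term of (7) has mean zero. For any law of the kernel we therefore obtain

$$
\big|\langle y_*\rangle-g^\top y-\langle r^\top Gs\rangle\big|\le\big|\langle r^\top G\eta Gs\rangle\big|+c\,\langle\epsilon^4\rangle. \tag{9}
$$

For a Gaussian law the cubic term also has mean zero. Moreover $\langle\epsilon^4\rangle\le3(\operatorname{tr}C)^2$, since centered Gaussian variables obey $\langle X^2Y^2\rangle\le3\langle X^2\rangle\langle Y^2\rangle$ by the Cauchy–Schwarz inequality. Finally, (6) gives

$$
r^\top Gs=g^\top\eta G\eta\hat y-\eta_*^\top G\eta\hat y .
$$

Writing the average of this expression in components completes the proof of the following statement.

**Main result.** *Let the kernel entries be jointly Gaussian, with positive definite mean training block $m$ and any covariance $C$, possibly degenerate. For every $D$, every $y$ and every predictor satisfying (4),*

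$$
\boxed{\begin{aligned}
\langle y_*\rangle={}&m_{*\alpha}m^{-1}_{\alpha\beta}y_\beta\\
&+m_{*\mu}m^{-1}_{\mu\alpha}\,C_{(\alpha\beta)(\gamma\delta)}\,m^{-1}_{\beta\gamma}\,m^{-1}_{\delta\nu}y_\nu\\
&-C_{(*\alpha)(\beta\gamma)}\,m^{-1}_{\alpha\beta}\,m^{-1}_{\gamma\delta}y_\delta+\mathcal O(C^2),
\end{aligned}} \tag{10}
$$

*where repeated indices are summed. The error is at most $3c(\operatorname{tr}C)^2$ in absolute value, with $c$ independent of $C$.*

As in [1], we call the first line $\langle y_*\rangle_0=g^\top y$ and the part linear in $C$ the correction $\langle y_*\rangle_1=\langle r^\top Gs\rangle$.

#### 4. Evaluation for block-structured kernels

For the evaluation, Ref. [1] assumes independent samples and a deterministic diagonal of the kernel. Then $C_{(\alpha\beta)(\gamma\delta)}$ vanishes unless $\alpha\ne\beta$, $\gamma\ne\delta$ and the two pairs share an index. We sort the terms of

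$$
\langle y_*\rangle_1=g_\alpha C_{(\alpha\beta)(\gamma\delta)}G_{\beta\gamma}\hat y_\delta-C_{(*\beta)(\gamma\delta)}G_{\beta\gamma}\hat y_\delta
$$

by how the two pairs meet, without regard to classes. From here on all sums are written out. Put $t_{\alpha\beta}=G_{\alpha\alpha}\hat y_\beta+G_{\alpha\beta}\hat y_\alpha$. With $\alpha,\beta,\delta$ distinct, the complete list is:

| Indices of $C$ | Total coefficient |
|---|---|
| $(*\alpha)(\alpha\beta)$ and $(*\alpha)(\beta\alpha)$ | $-t_{\alpha\beta}$ |
| $(\beta\alpha)(\alpha\beta)$ and $(\beta\alpha)(\beta\alpha)$ | $g_\beta t_{\alpha\beta}$ |
| $(\beta\alpha)(\alpha\delta)$ and $(\beta\alpha)(\delta\alpha)$ | $g_\beta t_{\alpha\delta}$ |
| $(\alpha\beta)(\alpha\delta)$ and $(\alpha\beta)(\delta\alpha)$ | $g_\alpha(G_{\alpha\beta}\hat y_\delta+G_{\beta\delta}\hat y_\alpha)$ |

Since $C$ is symmetric within each pair,

$$
\begin{aligned}
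\langle y_*\rangle_1={}&\sum_{\alpha\ne\beta}\big[C_{(\alpha\beta)(\alpha\beta)}\,g_\beta-C_{(\alpha*)(\alpha\beta)}\big]t_{\alpha\beta}\\
&+\sum_{\alpha,\beta,\delta\ \rm distinct}C_{(\alpha\beta)(\alpha\delta)}\big[g_\beta t_{\alpha\delta}+g_\alpha(G_{\alpha\beta}\hat y_\delta+G_{\beta\delta}\hat y_\alpha)\big].
\end{aligned} \tag{11}
$$

If the statistics depend only on the classes, so do the summands. Appendix 1 records the resulting formula for any number of classes.

The symmetric binary task of [1] has labels $y_\alpha=\ell\tau_\alpha$, a test point with $\tau_*=1$, and

$$
m_{\alpha\alpha}=a,\quad m_{\alpha\beta}=b\,\tau_\alpha\tau_\beta,\quad C_{(\alpha\beta)(\alpha\beta)}=K,\quad C_{(\alpha\beta)(\alpha\delta)}=v\,\tau_\beta\tau_\delta . \tag{12}
$$

Here $a>b>0$, and the distinct indices $\alpha,\beta,\delta$ may include $*$. The substitution $K^y_{\alpha\beta}\to\tau_\alpha\tau_\beta K^y_{\alpha\beta}$, $y_\alpha\to\tau_\alpha y_\alpha$ leaves (1), $g^\top y$ and $r^\top Gs$ unchanged, and removes every $\tau$ from (12). It is the gauge transformation of the Mattis model [11]. We may thus assume a single class, whatever the two class sizes are.

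Now $m=(a-b)I+b\mathbf 1\mathbf 1^\top$. Multiplication by $m$ verifies that

$$
g_\alpha=g_0:=\frac{b}{a-b+bD},\qquad \hat y_\alpha=\hat y_0:=\frac{\ell g_0}{b},\qquad G_{\alpha\beta}=\frac{\delta_{\alpha\beta}-g_0}{a-b}.
$$

Let $q_1$ and $q_2$ be the diagonal and off-diagonal entries of $G$. Each sum in (11) has equal summands, so

$$
\begin{aligned}
\langle y_*\rangle_0&=Dg_0\ell,\\
\langle y_*\rangle_1&=D(D-1)\,\hat y_0\big[(Kg_0-v)(q_1+q_2)+(D-2)\,vg_0\,(q_1+3q_2)\big].
\end{aligned} \tag{13}
$$

This is the learning curve of [1]. (Our $q_2$ agrees with the supplement of [1]. Its main text omits the factor $1/(a-b)$.)

Inserting $q_1$, $q_2$ and $(D-2)g_0=1-2g_0-(a-b)g_0/b$ turns the correction into

$$
\langle y_*\rangle_1=\frac{\ell\,D(D-1)g_0^2}{(a-b)\,b}\Big[(K-4v)(1-2g_0)-v\,\frac{a-b}{b}\,(1-4g_0)\Big]. \tag{14}
$$

As $D\to\infty$ we have $g_0\to0$ and $Dg_0\to1$. The limits found in [1] follow at once:

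$$
\langle y_*\rangle_0\to\ell,\qquad \langle y_*\rangle_1\to\frac{\ell}{(a-b)\,b}\Big[K-4v-v\,\frac{a-b}{b}\Big]. \tag{15}
$$

### B. Application to linear and deep non-linear kernels

Since (9) holds for any law, it applies directly to the kernel (2) on the data (3). We fix $D$, $p$ and the network, and let $N$ grow.

As $\Phi$ is odd, the gauge transformation turns the off-diagonal entries into $\Phi(u+\xi_{\alpha\beta})$, where

$$
\xi_{\alpha\beta}=\frac1N\sum_{i=1}^N(z_{\alpha i}z_{\beta i}-u).
$$

The vector $\xi$ of these variables is an average of $N$ independent, bounded, centered vectors. Its third and fourth moments are therefore $\mathcal O(N^{-2})$. For distinct indices,

$$
\langle\xi_{\alpha\beta}^2\rangle=\frac{1-u^2}{N},\qquad\langle\xi_{\alpha\beta}\xi_{\alpha\delta}\rangle=\frac{u(1-u)}{N}.
$$

Apply Taylor's formula with a fourth-order remainder to one entry, and to a product of two entries. The parameters in (12) are then $a=\Phi(1)+\sigma_{\rm reg}^2$ and, up to $\mathcal O(N^{-2})$,

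$$
b=\Phi(u)+\Phi''(u)\frac{1-u^2}{2N},\qquad K=\Phi'(u)^2\,\frac{1-u^2}{N},\qquad v=\Phi'(u)^2\,\frac{u(1-u)}{N}. \tag{16}
$$

In particular $a>b>0$ for large $N$.

Each off-diagonal fluctuation equals $\Phi'(u)\xi_{\alpha\beta}+\mathcal O(|\xi|^2+1/N)$. Since $\xi$ is bounded, a product of three fluctuations is a cubic monomial in $\xi$ plus $\mathcal O(|\xi|^4+N^{-2})$. Likewise $\epsilon^4=\mathcal O(|\xi|^4+N^{-2})$. The constants in (9) are uniform in $N$, because $A\succeq\sigma_{\rm reg}^2I$ and $\Phi$ is bounded. Hence

$$
\langle y_*\rangle=\langle y_*\rangle_0+\langle y_*\rangle_1+\mathcal O(N^{-2}) \tag{17}
$$

for the unmodified predictor (1), at any fixed depth. Ref. [1] linearizes the kernel map and so takes $b=\Phi(u)$. For non-linear networks the term with $\Phi''$ has the same order as $K$ and $v$, and must be kept in (17).

For the linear network (16) is exact, and (15) becomes

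$$
\lim_{D\to\infty}\langle y_*\rangle_1=-\ell\,\frac{1-u}{Nu}\cdot\frac{2u\sigma_v^2+\sigma_{\rm reg}^2}{(1-u)\sigma_v^2+\sigma_{\rm reg}^2}, \tag{18}
$$

in agreement with [1].

## IV. Discussion

We have obtained the correction due to data variability as the correlation $\langle r^\top Gs\rangle$ of two residuals. The three-point and four-point diagrams of [1] correspond to the two parts of $r=\eta_*-\eta g$. The auxiliary dynamics, the response fields, the frequency integrals and the analysis of closed response loops are not needed. Equation (11) replaces the eight plus sixteen class assignments evaluated in [1]. Equation (14) replaces an expansion in $1/D$ in which terms of order $D$ have to cancel.

The resolvent method of Kim [7] is closer to ours. To reach an error $\mathcal O(C^2)$ that way, one expands $A^{-1}$ through third order with a remainder, multiplies by $m_*+\eta_*$, and sorts ten products by degree. Its bounds also rely on positive semidefinite draws, so Gaussian kernels need a further step. Here the five terms of (7) arrive already sorted, and the pointwise bound (8) covers both kinds of kernel without a tail estimate.

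The error bound holds at fixed $D$, and (15) is, as in the calculation of [1], the limit of the expansion coefficients. It cannot in general be strengthened to a statement about the true learning curve. For the linear network, Appendix 2 shows that

$$
\lim_{D\to\infty}\langle y_*\rangle=\ell\,\frac{Nu}{1-u+Nu}=\ell-\ell\,\frac{1-u}{Nu}+\mathcal O(N^{-2}). \tag{19}
$$

The correction here differs from (18) by the last factor of that equation, which equals one only for $u=1/3$. For all other $u$, the error in (17) is therefore not uniform in $D$. For the values $p=0.8$, $\sigma_v^2=1$, $\sigma_{\rm reg}^2=0.8$ used in [1], the factor is about $1.06$, so the two limits are close. Describing the crossover between them requires more than first order in $C$.

## Appendices

### 1. Asymmetric tasks with any number of classes

In this appendix Latin indices label classes. Class $i$ has $D_i\ge1$ training samples and label $\ell_i$, and the test point lies in class $h$. For distinct samples $\alpha,\beta,\delta$ in classes $i,j,l$, one of which may be $*$, let

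$$
m_{\alpha\alpha}=a,\qquad m_{\alpha\beta}=b_{ij},\qquad C_{(\alpha\beta)(\alpha\beta)}=K_{ij},\qquad C_{(\alpha\beta)(\alpha\delta)}=v_{i;jl},
$$

with $a>b_{ii}$.

Let $U$ be the matrix whose columns are the indicators of the classes. Then $mU=U\Gamma$ with $\Gamma_{ij}=(a-b_{ii})\delta_{ij}+b_{ij}D_j$. Since $mU$ has independent columns, $\Gamma$ is invertible and $GU=U\Gamma^{-1}$. Put $W=\Gamma^{-1}b$. The matrix $m-UbU^\top$ is diagonal, so $Gm=I$ reads $G_{\alpha\beta}(a-b_{jj})+W_{ij}=\delta_{\alpha\beta}$. The class values of $g$ and $\hat y$, the off-diagonal entries $q_{ij}$ of $G$, and its diagonal entries $d_i$ are thus

$$
g_i=W_{ih},\qquad \hat y_i=\sum_j(\Gamma^{-1})_{ij}\ell_j,\qquad q_{ij}=-\frac{W_{ij}}{a-b_{jj}},\qquad d_i=q_{ii}+\frac1{a-b_{ii}}. \tag{A1}
$$

The numbers of ordered pairs and triples of distinct training samples in given classes are

$$
n_{ij}=D_i(D_j-\delta_{ij}),\qquad n_{ijl}=n_{ij}(D_l-\delta_{il}-\delta_{jl}).
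$$

We have $\langle y_*\rangle_0=\sum_iD_ig_i\ell_i$. With $t_{ij}=d_i\hat y_j+q_{ij}\hat y_i$, Eq. (11) becomes

$$
\langle y_*\rangle_1=\sum_{i,j}n_{ij}\,(K_{ij}g_j-v_{i;hj})\,t_{ij}+\sum_{i,j,l}n_{ijl}\,v_{i;jl}\big[g_jt_{il}+g_i(q_{ij}\hat y_l+q_{jl}\hat y_i)\big]. \tag{A2}
$$

For two classes and $h=1$ this is the full asymmetric result of [1]. Our $K_{11},K_{12},v_{1;11},v_{1;22},v_{1;12}$ are called $K_1,K_2,v_1,v_2,v_3$ there, with a bar when the classes are exchanged. Our $d_1,d_2,q_{11},q_{22},q_{12}$ are called $q_1,q_1',q_2,q_2',r$.

### 2. Infinitely many samples at fixed input dimension

We prove (19), which is used only in the Discussion. Let $Z$ be the $D\times N$ matrix of the training signs $z_{\alpha i}$, and put $\lambda=N\sigma_{\rm reg}^2/\sigma_v^2$. After the gauge transformation, the linear predictor is

$$
y_*=\ell\,z_*^\top w,\qquad w=Z^\top(ZZ^\top+\lambda I)^{-1}\mathbf 1=(Z^\top Z+\lambda I)^{-1}Z^\top\mathbf 1 .
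$$

By the law of large numbers, $Z^\top Z/D\to(1-u)I+u\mathbf 1\mathbf 1^\top$ and $Z^\top\mathbf 1/D\to(2p-1)\mathbf 1$. Hence, almost surely,

$$
w\to\frac{2p-1}{1-u+Nu}\,\mathbf 1 .
$$

On the event $Z^\top Z/D\succeq\frac{1-u}{2}I$ we have $|w|\le2\sqrt N/(1-u)$. Its complement has probability $\mathcal O(1/D)$ by Chebyshev's inequality. There we use $|w|\le\sqrt{D/\lambda}$, which holds because $w$ minimizes $|\mathbf 1-Zw|^2+\lambda|w|^2$. The complement thus contributes $\mathcal O(D^{-1/2})$ to $\langle w\rangle$, and by dominated convergence $\langle w\rangle$ has the same limit as $w$. Since $z_*$ is independent of $w$ and has mean $(2p-1)\mathbf 1$, Eq. (19) follows.
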